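# A Short Proof and a Correction of the Convergence Bound for Federated SVRG with Probabilistically Activated Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the convergence theorem of Rostami and Kia for federated learning with variance-reduced local updates and randomly active agents. That theorem contains two bounds. We prove the second for all parameters, with its first term halved and its drift term removed. The first bound is false as printed: with many snapshots per round it fails for one agent and a quadratic loss. We prove it as printed for one snapshot and any step size, and for any number of snapshots and small step sizes. With a corrected drift term, we prove it for all parameters. These results follow from one inequality, which takes two steps to derive and needs no auxiliary lemma. Separately, we show that doubling the last term of the printed first bound makes it valid for all parameters, and that no smaller factor does.

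## I. Introduction

In Federated Learning (FL), agents train a common model without handing over their data. A server broadcasts the model, the agents improve it locally, and the server combines their changes, as in FedAvg [1]. Since an agent may be unreachable in any given round, it is natural to treat participation as random.

Perazzone, Wang, Ji and Chan [2] analyzed FedAvg under arbitrary participation probabilities. Rostami and Kia [3] replaced the local steps by the Stochastic Variance Reduced Gradient (SVRG) method [4]. Their main result, [3, Theorem V.1], has the form of [2, Theorem 1 and Corollary 1] when there is one SVRG snapshot per round. Both papers first derive a three-term bound that contains the squared drift of the local iterates. They then insert a uniform bound on the second moments of the updates. Later analyses of FedAvg [5], [6] avoid that uniform bound, but they restrict the step size and prove different inequalities.

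In this paper, we estimate the drift to first order. Each round then satisfies

$$(\text{gradient})^2\le \text{descent}+\text{gradient}\times\text{drift}+\tfrac12\,\text{second-moment term}.$$

Under the uniform bound, the product is absorbed into the bound for the last term. This gives the second bound of [3] directly, without the first bound, Young's inequality, or a squared-drift estimate. The valid forms of the first bound follow from the same inequality by splitting the product. The two lemmas and the nested sums in the proof of [3] are not needed.

The first bound cannot be proved in its printed generality, because it is false. The argument in [3] leaves out the steps taken before the latest snapshot. We give a counterexample and determine exactly the worst factor by which the last term is too small.

Our tools are classical. Viewing a pass of local steps as one gradient step with an error proportional to the step size comes from the theory of incremental gradient methods [7], [8]. Telescoping the smoothness inequality is standard [9]. The supplementary Lemma V.1 adapts the averaged virtual iterates of [10], [11]. Our contributions are the short derivation, the sharper bounds it gives, and the correction.

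*Organization*: Section II fixes notation. Sections III and IV recall the problem and the algorithm. Section V states the results, Section VI gives the counterexample, and Section VII concludes. The proofs are in the Appendix.

## II. Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm. For a random vector $X$, we set

$$|X|=(\mathbb E\|X\|^2)^{1/2}.$$

This is a norm, and $\mathbb E\langle X,Y\rangle\le|X|\,|Y|$ by the Cauchy–Schwarz inequality. By Jensen's inequality, averaging over part of the randomness does not increase $|X|$, and $|\sum_{t=0}^{T-1}X_t|^2\le T\sum_{t=0}^{T-1}|X_t|^2$. If $\nabla f$ is $\mathsf L$-Lipschitz, then

$$f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\tfrac{\mathsf L}{2}\|y-x\|^2. \tag{1}$$

## III. Problem statement

A server and $N$ agents wish to minimize

$$f(\theta)=\frac1N\sum_{n=1}^N f_n(\theta),\qquad f_n(\theta)=\frac1{L_n}\sum_{i=1}^{L_n}f_{n,i}(\theta),\qquad\theta\in\mathbb R^d.$$

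The functions $f_{n,i}$ are differentiable and need not be convex. The value $f^\star=\inf f$ is finite.

**Assumption 1** (Smoothness). Every $\nabla f_n$ is $\mathsf L$-Lipschitz. Hence so is $\nabla f$.

The indicator $\mathbf 1_n^k$ records whether agent $n$ is active in round $k$. It equals $1$ with a given probability $p_n^k\in(0,1]$. The indicators of a round are independent of the earlier rounds and of the data samples drawn in that round. We do not need them to be independent of each other.

## IV. Federated learning with variance reduction

The FedAvg-SVRG algorithm of [3] starts from a fixed $\theta^0$ and runs for $K$ rounds with step size $\delta>0$. In each round an agent takes $S$ snapshots and makes $M$ steps after each one. We number these steps consecutively:

$$T=SM,\qquad t=sM+m,\qquad 0\le s<S,\quad 0\le m<M.$$

In round $k$, agent $n$ starts from $w_{n,0}^k=\theta^k$. At step $t=sM+m$ it draws a fresh sample index $i$ and computes

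$$v_{n,t}^k=\nabla f_{n,i}(w_{n,t}^k)-\nabla f_{n,i}(w_{n,sM}^k)+\nabla f_n(w_{n,sM}^k),\qquad w_{n,t+1}^k=w_{n,t}^k-\delta v_{n,t}^k.$$

Thus $v_{n,sM+m}^k$ is the vector called $v_{n,s,m}^k$ in [3]. The server then sets

$$\theta^{k+1}=\theta^k-\frac{\delta}{N}\sum_{n=1}^N\frac{\mathbf 1_n^k}{p_n^k}\sum_{t=0}^{T-1}v_{n,t}^k. \tag{2}$$

As in [2], and implicitly in [3], the local variables are defined for all agents. For an inactive agent they are the values it would have computed.

## V. Convergence analysis

**Assumption 2** (Unbiased sampling). Given everything that precedes its draw, the index $i$ satisfies $\mathbb E\,\nabla f_{n,i}(w)=\nabla f_n(w)$ for every $w$. Hence $v_{n,t}^k$ has conditional mean $\nabla f_n(w_{n,t}^k)$.

**Assumption 3** (Bounded second moments). $\mathbb E\|v_{n,t}^k\|^2\le G^2$ for all $k,n,t$.

Below, sums run over $0\le k<K$, $1\le n\le N$ and $0\le t<T$. Define

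$$\Gamma=\frac1K\sum_k\mathbb E\|\nabla f(\theta^k)\|^2,\qquad A=\frac{f(\theta^0)-f^\star}{\delta KT},\qquad P=\frac1{KN}\sum_{k,n}\frac1{p_n^k}\ge1,$$

$$B=\frac{\delta\mathsf L}{KN}\sum_{k,n,t}\frac{\mathbb E\|v_{n,t}^k\|^2}{p_n^k},\qquad D_0=\frac{\delta^2\mathsf L^2(M-1)}{KTN}\sum_{k,n}\sum_{s=0}^{S-1}\ \sum_{0\le m'<m<M}\mathbb E\|v_{n,sM+m'}^k\|^2.$$

In this notation, [3, Theorem V.1] asserts that Assumptions 1 and 2 imply

$$\Gamma\le 2A+D_0+B, \tag{3}$$

and that adding Assumption 3 gives

$$\Gamma\le 2A+\delta^2\mathsf L^2(M-1)^2G^2+\delta\mathsf LTPG^2. \tag{4}$$

The second lemma in the appendix of [3] equates $\theta^k-w_{n,sM+m}^k$ with $\delta\sum_{m'<m}v_{n,sM+m'}^k$. This omits the first $sM$ steps, so for $S>1$ the argument there establishes neither bound. Counting all the steps turns $D_0$ into

$$D=\frac{\delta^2\mathsf L^2(T-1)}{KTN}\sum_{k,n}\ \sum_{0\le j<t<T}\mathbb E\|v_{n,j}^k\|^2,$$

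which equals $D_0$ when $S=1$.

**Theorem V.1** (Convergence bounds for convex and non-convex costs). *Under Assumptions 1 and 2, the following hold for all $K$, $S$ and $M$.*

*(a) If Assumption 3 also holds, then $\Gamma\le A+\delta\mathsf LTPG^2$ for every $\delta>0$.*

*(b) For every $\delta>0$, we have $\Gamma\le 2A+\frac12D+B$.*

*(c) If $\delta\mathsf LT\le\frac34$, then $\Gamma\le\frac43A+B$.*

Appendix A contains the whole proof.

Part (a) implies (4) in its full generality. Part (b) implies the corrected form of (3), with $D$ in place of $D_0$, and therefore (3) itself when $S=1$. Part (c) implies (3) for every $S$ when $\delta\mathsf LT\le\frac34$. Section VI shows that (3) needs some restriction.

***Remark***: Optimizing over $\delta$ in (a) gives the bound $2G\sqrt{\mathsf LP(f(\theta^0)-f^\star)/K}$. The remark after the theorem in [3] infers a rate of $O(K^{-2/3})$ by treating the last term of (4) as being of order $\delta/K$. That term is at least $\delta\mathsf LTG^2$, so this rate does not follow from (4). The separate $O(1/K)$ claim of [3] for strongly convex costs is not part of the theorem, and we do not address it.

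The next result is not used in the proof of Theorem V.1. It limits how badly (3) can fail.

**Lemma V.1.** *Under Assumptions 1 and 2, $\Gamma\le A+2B$ for all $\delta>0$, $K$, $S$ and $M$.*

Its proof is in Appendix B.

## VI. Numerical example

We show that (3) is false by an example that can be checked by hand. Take one agent that is always active and has one sample, with

$$f(\theta)=\tfrac12\theta^2\ \text{ on }\mathbb R,\qquad\mathsf L=1,\qquad\theta^0=1,\qquad0<\delta<1.$$

Assumptions 1 and 2 hold. The algorithm reduces to gradient descent, so $v_{1,t}^k=(1-\delta)^{kT+t}$. Therefore

$$K\Gamma\ge1,\qquad 2KA=\frac1{\delta T},\qquad KB\le\delta\sum_{j\ge0}(1-\delta)^{2j}=\frac1{2-\delta}.$$

Each update occurs at most $M-1$ times in the sum defining $D_0$, so $D_0\le\delta(M-1)^2B/T$. For any $c\ge0$ it follows that

$$\frac{2A+D_0+cB}{\Gamma}\le\frac1{\delta T}+\frac{c+\delta(M-1)^2/T}{2-\delta}. \tag{5}$$

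Take $c=1$ and $(\delta,S,M)=(0.1,10,5)$, the parameters of the second simulation in [3]. The right side of (5) is $0.2+1.032/1.9<0.75$. Hence **(3) fails in this example for every $K$.**

More generally, fix $M$, $K$ and $0\le c<2$, and choose $\delta<\min\{1,2-c\}$. As $S\to\infty$, the right side of (5) tends to $c/(2-\delta)<1$. Together with Lemma V.1, this shows that $\Gamma\le2A+D_0+cB$ holds for all instances if and only if $c\ge2$.

## VII. Conclusions

One first-order estimate per round proves the second bound of Rostami and Kia in a stronger form, with no restriction on the parameters. The same estimate proves their first bound for one snapshot, for small steps, and in general once the drift term counts all local steps. As printed, the first bound is false, and the smallest factor on its last term that repairs it is $2$.

## Appendix

### A. Proof of Theorem V.1

The algorithm has finitely many outcomes, so all expectations are finite. Fix a round $k$. Let the agent $n$ be uniformly random and independent of the run, so that $\mathbb E$ and $|\cdot|$ also average over agents. Write

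$$\theta=\theta^k,\qquad g=\nabla f(\theta),\qquad w_t=w_{n,t}^k,\qquad v_t=v_{n,t}^k,\qquad\chi=\mathbf 1_n^k/p_n^k.$$

Given $n$, the weight $\chi$ is independent of $\theta$ and the local variables, with mean $1$ and second moment $1/p_n^k$. In particular, $|v_t|\le|\chi v_t|$. Put

$$a=\frac{\mathbb Ef(\theta)-\mathbb Ef(\theta^{k+1})}{\delta T},\qquad b=\delta\mathsf L\sum_t|\chi v_t|^2,\qquad r=\frac{\delta\mathsf L}{T}\sum_{0\le j<t<T}|v_j|.$$

The average of $a$ over the rounds is at most $A$, by telescoping. The average of $b$ is $B$.

By (2), $\theta^{k+1}-\theta$ is the average over $n$ of $-\delta\sum_t\chi v_t$. So (1) and Jensen's inequality give

$$\frac1T\sum_t\mathbb E\langle g,\chi v_t\rangle\le a+\frac{\delta\mathsf L}{2T}\Big|\sum_t\chi v_t\Big|^2\le a+\frac b2.$$

Next, $\mathbb E\langle g,\nabla f_n(\theta)\rangle=|g|^2$ and $\theta-w_t=\delta\sum_{j<t}v_j$. So Assumptions 2 and 1 give

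$$\mathbb E\langle g,\chi v_t\rangle=\mathbb E\langle g,\nabla f_n(w_t)\rangle\ge|g|^2-\mathsf L\,|g|\,|w_t-\theta|\ge|g|^2-\delta\mathsf L\,|g|\sum_{j<t}|v_j|.$$

Combining the two displays, we obtain

$$\boxed{\;|g|^2\le a+|g|\,r+\tfrac12 b.\;} \tag{A.1}$$

**(a)** Since $v_0=\nabla f_n(\theta)$ averages to $g$, we have $|g|\le|v_0|\le G$. Also $r\le\frac12\delta\mathsf LTG$ and $B\le\delta\mathsf LTPG^2$. Averaging (A.1) over $k$ gives

$$\Gamma\le A+\tfrac12\delta\mathsf LT(1+P)G^2\le A+\delta\mathsf LTPG^2.$$

**(b)** Using $|g|r\le\frac12|g|^2+\frac12r^2$ in (A.1) gives $|g|^2\le2a+r^2+b$. The sum in $r$ has $T(T-1)/2$ terms, so

$$r^2\le\frac{\delta^2\mathsf L^2(T-1)}{2T}\sum_{0\le j<t<T}|v_j|^2.$$

The right side has average $D/2$ over $k$, which proves (b).

**(c)** Write $r=\frac{\delta\mathsf L}{T}\sum_j(T-1-j)|v_j|$. Since $\sum_j(T-1-j)^2\le T^3/3$, the Cauchy–Schwarz inequality gives $r^2\le\frac13\delta\mathsf LT\,b\le\frac14b$. Using $|g|r\le\frac14|g|^2+r^2$ in (A.1) then gives $|g|^2\le\frac43a+b$. Averaging over $k$ proves (c). ∎

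### B. Proof of Lemma V.1

Keep the notation of Appendix A and put $\epsilon=\delta\mathsf L$. We follow the mean local trajectory, given by

$$z_t=\mathbb E[w_t\mid\theta],\qquad h_t=\mathbb E[v_t\mid\theta]=\mathbb E[\chi v_t\mid\theta]=\mathbb E[\nabla f_n(w_t)\mid\theta].$$

Thus $z_0=\theta$, $z_{t+1}=z_t-\delta h_t$, $h_0=g$ and $z_T=\mathbb E[\theta^{k+1}\mid\theta]$. Set $\eta_t=|h_t|$ and $\sigma_t=|\chi v_t-h_t|$. Then

$$\eta_t^2+\sigma_t^2=|\chi v_t|^2\ge|v_t|^2=\eta_t^2+|v_t-h_t|^2,$$

so $|v_t-h_t|\le\sigma_t$.

First, Assumption 1 gives $|h_{j+1}-h_j|\le\epsilon|v_j|$ for $j<T-1$. Hence

$$\eta_j^2-\eta_{j+1}^2\le2\eta_j(\eta_j-\eta_{j+1})\le2\epsilon\eta_j|v_j|\le\epsilon(2\eta_j^2+\sigma_j^2).$$

Summing over $j<t$ yields

$$|g|^2\le\eta_t^2+\epsilon\sum_{j<t}(2\eta_j^2+\sigma_j^2). \tag{A.2}$$

Second, $\nabla f(z_t)-h_t=\mathbb E[\nabla f_n(z_t)-\nabla f_n(w_t)\mid\theta]$. Therefore

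$$|\nabla f(z_t)-h_t|\le\mathsf L|z_t-w_t|\le\epsilon\sum_{j<t}\sigma_j.$$

Applying (1) from $z_t$ to $z_{t+1}$ and using $\eta_t\sigma_j\le\frac12(\eta_t^2+\sigma_j^2)$ gives

$$\eta_t^2\le\frac{\mathbb Ef(z_t)-\mathbb Ef(z_{t+1})}{\delta}+\frac\epsilon2\Big((t+1)\eta_t^2+\sum_{j<t}\sigma_j^2\Big). \tag{A.3}$$

Third, $\theta^{k+1}-z_T$ is the average over $n$ of $-\delta\sum_t(\chi v_t-h_t)$, and it has mean zero given $\theta$. So (1) and Jensen's inequality give

$$\frac{\mathbb Ef(\theta^{k+1})-\mathbb Ef(z_T)}{\delta}\le\frac{\epsilon T}{2}\sum_t\sigma_t^2. \tag{A.4}$$

Insert (A.3) into (A.2), sum over $t$, and use (A.4). The result is

$$T|g|^2\le Ta+\epsilon\sum_{j=0}^{T-1}\left[\Big(2(T-1-j)+\frac{j+1}2\Big)\eta_j^2+\frac{3(T-1-j)+T}{2}\,\sigma_j^2\right].$$

Both coefficients are at most $2T$, and $\epsilon\sum_j(\eta_j^2+\sigma_j^2)=b$. Hence $|g|^2\le a+2b$. Averaging over $k$ gives $\Gamma\le A+2B$. ∎
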